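\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{On Level-\textit{k} Welfare in Linear Mixed\\ Duopoly Markets: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Level-$k$ reasoning describes players who stop after finitely many rounds of best responses. Yi and Wei applied it to a Cournot market in which a profit-maximizing firm faces a capacity-constrained social planner. Demand is linear, the suppliers share a constant marginal cost, and level-0 suppliers produce the midpoints of their output ranges. Their main theorem states that, against a level-$k$ firm, welfare weakly rises with the planner's level up to $k+1$ and weakly falls afterwards. In this paper, we first prove that theorem in full from one induction and the concavity of welfare. The proof needs no formula for the level-$k$ outputs and has no case distinctions. We then use a scalar recursion to shorten the two longest arguments for the same model: the characterization of the capacities at which level-$k$ welfare exceeds Nash welfare, and the derivation of an optimal cooperation level for suppliers of equal reasoning depth.
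\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{P}{ublic} and private suppliers share many markets, including markets for electricity. Predictions for such markets usually come from Nash equilibrium, in which each supplier anticipates the other correctly. Level-$k$ reasoning drops this requirement. It fixes a naive level-0 action and lets each higher level best respond to the level just below it.

Yi and Wei \cite{YW} studied level-$k$ reasoning in a duopoly formed by a self-interested firm and a welfare-maximizing planner. They assume linear demand, a common constant marginal cost, midpoint level-0 outputs, and a planner capacity no larger than the efficient total output. We keep exactly these assumptions. Their proofs first solve for every level-$k$ output and then compare the resulting piecewise expressions. We ask how much of this computation is needed to answer three of their questions:

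\vspace{4pt}
\noindent\textbf{Question 1.} How does welfare vary with the planner's depth of reasoning?

\vspace{4pt}
\noindent\textbf{Question 2.} When is welfare higher than at Nash equilibrium?

\vspace{4pt}
\noindent\textbf{Question 3.} What weight should the planner put on the profit of an equally sophisticated rival?

\vspace{4pt}
The answers are due to \cite{YW}. Our contribution lies in the proofs:
\begin{itemize}
\item First, we prove the main theorem, \cite[Theorem 1]{YW}, in two short paragraphs, starting from the best responses. Only the level-1 outputs have to be computed.
\item Second, we obtain the comparison with Nash equilibrium, \cite[Theorems 2 and 3]{YW}, from a scalar recursion for residual demand.
\item Finally, we derive the optimal cooperation level and its welfare guarantee, \cite[Theorems 6 and 7]{YW}, from one inequality and its equality case.
\end{itemize}

Section \ref{sec:related} discusses earlier work. Sections \ref{sec:model} and \ref{sec:levelk} set up the market and the reasoning model. Section \ref{sec:main} proves the main theorem and uses nothing that comes later. Sections \ref{sec:NE} and \ref{sec:design} treat Questions 2 and 3, and Section \ref{sec:conclusion} concludes.

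\section{Related Work}\label{sec:related}

\subsection{Mixed markets and level-\textit{k} reasoning}
De Fraja and Delbono \cite{DD} study equilibrium competition between a public enterprise and private firms. Cai \textit{et al.} \cite{Cai} show that a market maker can raise equilibrium welfare by pursuing an objective other than welfare. Level-$k$ models go back to Nagel \cite{Nagel} and to Stahl and Wilson \cite{SW}. Runco \cite{Runco} applies them to two profit-maximizing Cournot firms and finds that outputs alternate around the equilibrium with the parity of $k$. The closest work is \cite{YW}, from which we take the model and all four theorem statements.

\subsection{Monotone best responses}
If a monotone best-response iteration starts by moving in one direction, it keeps that direction. This argument is standard in the theory of supermodular games; see Topkis \cite{Topkis}, Vives \cite{Vives}, and Milgrom and Roberts \cite{MR}. It is also well known that it applies to a Cournot duopoly after the order on one firm's output is reversed \cite{Vives,MR,Amir}. Our induction is an instance of this idea. We write it out, so no outside result is needed.

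\subsection{Earlier proofs and our contribution}
Two observations behind the main theorem are already in \cite{YW}: the planner's output is monotone in its level, and level $k+1$ is optimal by definition. There, monotonicity is extracted from four closed-form expressions, and the passage to welfare uses a contradiction argument with two cases. We replace the first step by the monotone iteration and the second by concavity. Table \ref{tab:compare} compares our proofs with those of \cite{YW}, which are the only earlier proofs at this generality that we know of. We do not revisit the expectation-maximizing and maximin strategies of \cite[Theorems 4 and 5]{YW}.

\begin{table*}[t]
\centering
\caption{Ingredients of the earlier and the present proofs}
\label{tab:compare}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lp{8.2cm}p{5.2cm}}
\hline
\textbf{Result} & \textbf{Yi and Wei \cite{YW}} & \textbf{This work}\\
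\hline
Theorem \ref{thm:main} (main) & Closed forms for each firm and parity (Appendix A), comparison of nested maxima and minima, and a two-case contradiction & One induction and concavity\\
Theorems \ref{thm:low}, \ref{thm:high} & Piecewise analysis of total output, repeated across parities and gaps (Section 6, Appendix B) & One recursion and one criterion\\
Theorem \ref{thm:design} & Three regimes of the weight and ten auxiliary lemmas (Appendices C--F) & The same recursion with a general ratio, and one inequality\\
\hline
\end{tabular}
\end{table*}

\section{Model}\label{sec:model}

\subsection{Demand side}
A consumer obtains utility $u(q)=-\frac a2q^2+bq+m$ from a total quantity $q$, where $a,b>0$ and $m\ge0$. The price is $p(q)=b-aq$. As in the calculations of \cite{YW}, these formulas are used at every total output that arises.

\subsection{Supply side}
Both suppliers have unit cost $c\in[0,b)$. Firm $S$ chooses $q_S\ge0$ to maximize its profit $\pi_S=(p(q)-c)q_S$, where $q=q_S+q_B$. The planner $B$ chooses $q_B\in[0,f]$ to maximize welfare $W=u(q)-cq$. Its capacity satisfies $0\le f\le(b-c)/a$.

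From now on, we measure quantities in units of $(b-c)/a$, which loses no generality. The capacity becomes
\[
\beta=\frac{f}{(b-c)/a}\in[0,1],
\]
and with $A=(b-c)^2/a>0$ the payoffs become
\begin{align}
\pi_S(q_S,q_B)&=Aq_S(1-q_S-q_B),\notag\\
W(q_S,q_B)&=m+\frac A2-\frac A2(1-q_S-q_B)^2.\label{eq:W}
\end{align}

\section{Level-\textit{k} Reasoning}\label{sec:levelk}

Each payoff is a strictly concave quadratic in the supplier's own output. For $q_B\in[0,\beta]$ and $q_S\in[0,1]$, the best responses are therefore
\begin{equation}\label{eq:BR}
\mathcal B_S(q_B)=\frac{1-q_B}{2},\quad \mathcal B_B(q_S)=\min\{1-q_S,\beta\}.
\end{equation}
The level-0 outputs are $q_S^{(0)}=1/2$ and $q_B^{(0)}=\beta/2$. For $j\in\mathbb N=\{0,1,\dots\}$, the next level is defined by
\[
q_S^{(j+1)}=\mathcal B_S(q_B^{(j)}),\qquad q_B^{(j+1)}=\mathcal B_B(q_S^{(j)}).
\]
We write $k$ for the level of firm $S$ and $k+\Delta$ for that of the planner, where $\Delta\ge-k$ is an integer. The words \emph{increasing} and \emph{decreasing} are always meant weakly.

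\section{Level-\textit{k} Social Welfare}\label{sec:main}

We can now answer Question 1.

\begin{theorem}[{\cite[Theorem 1]{YW}}]\label{thm:main}
Let $\beta\in[0,1]$ and $k\in\mathbb N$. As a function of the integer $\Delta$, the welfare $W(q_S^{(k)},q_B^{(k+\Delta)})$ is increasing for $-k\le\Delta\le1$ and decreasing for $\Delta\ge1$.
\end{theorem}

\begin{proof}
We claim that, for all $j\in\mathbb N$,
\begin{equation}\label{eq:mono}
q_S^{(j+1)}\le q_S^{(j)}\quad\text{and}\quad q_B^{(j+1)}\ge q_B^{(j)}.
\end{equation}
For $j=0$, this says $\frac12-\frac\beta4\le\frac12$ and $\min\{\frac12,\beta\}\ge\frac\beta2$, which hold since $0\le\beta\le1$. Both maps in \eqref{eq:BR} are decreasing. Applying $\mathcal B_B$ to the first inequality in \eqref{eq:mono} and $\mathcal B_S$ to the second thus gives both inequalities for $j+1$.

The function $W(q_S^{(k)},\cdot)$ is concave on $[0,\beta]$, and by definition it is maximized at $q_B^{(k+1)}$. Hence it increases to the left of that point and decreases to the right of it. Evaluating it along
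\[
q_B^{(0)}\le\dots\le q_B^{(k+1)}\le q_B^{(k+2)}\le\cdots
\]
proves the theorem.
\end{proof}

\begin{remark}
The same proof works in any two-player game on intervals in which best responses are single-valued and decreasing, $W$ is quasiconcave in $q_B$, and \eqref{eq:mono} holds for $j=0$. The last condition cannot be dropped. If $\beta=1$ and both level-0 outputs are changed to $0$, the planner's outputs begin $0,1,\frac12,1$. Against a level-0 firm, welfare then rises strictly from $\Delta=2$ to $\Delta=3$.
\end{remark}

\section{Comparison with Nash Equilibrium}\label{sec:NE}

Question 2 asks for exact thresholds, so some computation is required. One sequence carries all of it. Put
\[
\varepsilon=1-\beta,\qquad \rho=\frac{1+\varepsilon}{2},\qquad r_j=2q_S^{(j)}.
\]
By \eqref{eq:BR}, $r_{j+1}=1-q_B^{(j)}$ is the residual demand left by a level-$j$ planner, and
\begin{equation}\label{eq:rec}
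r_0=1,\quad r_1=\rho,\quad r_{j+2}=\max\{r_j/2,\varepsilon\}.
\end{equation}
The sequence lies in $[\varepsilon,1]$, and it is decreasing by \eqref{eq:mono}. Writing $e=2(1-q_S-q_B)$ for twice the shortfall in output, we have $W=m+A/2-Ae^2/8$. At levels $k$ and $k+\Delta$,
\begin{equation}\label{eq:e}
e=2r_{k+\Delta+1}-r_k.
\end{equation}
In particular, $-1\le e\le2\rho-\varepsilon=1$, so welfare is positive.

At a Nash equilibrium, \eqref{eq:BR} gives $q_B=\min\{(1+q_B)/2,\beta\}$. The only solution is $q_B=\beta$, and then $q_S=\varepsilon/2$ and $e=\varepsilon$. Following \cite{YW}, the \emph{price of rationality} $PoR(k,k+\Delta)$ is equilibrium welfare divided by $W(q_S^{(k)},q_B^{(k+\Delta)})$. Thus
\begin{equation}\label{eq:PoR}
PoR-1\ \text{ has the same sign as }\ |e|-\varepsilon.
\end{equation}

We start with a planner who reasons less deeply than its rival.

\begin{theorem}[{\cite[Theorem 2]{YW}}]\label{thm:low}
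If $-k\le\Delta<0$, then $PoR(k,k+\Delta)\ge1$.
\end{theorem}
\begin{proof}
Here $r_{k+\Delta+1}\ge r_k$, so $e\ge r_k\ge\varepsilon$.
\end{proof}

For the other gaps, the answer depends on the capacity.

\begin{theorem}[{\cite[Theorem 3]{YW}}]\label{thm:high}
Let $k,\Delta\in\mathbb N$ with $k+\Delta>0$, and put $N=2^{\lceil k/2\rceil}$. Then $PoR(k,k+\Delta)<1$ if and only if $\varepsilon=1-\beta$ lies in the following open interval:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|cc}
 & k\text{ even} & k\text{ odd}\\ \hline
\Delta=0 & (0,\frac1N) & (\frac1{N+1},\frac1{N-1})\\
\Delta=1 & (0,\frac1N) & (0,\frac1{N-1})\\
\Delta=2 & (\frac1{3N},\frac1N) & (0,\frac1{N-1})\\
\Delta\ge3 & (\frac1{3N},\frac1N) & (\frac1{3N-1},\frac1{N-1})
\end{array}
\]
\end{theorem}

\begin{proof}
By \eqref{eq:rec}, $r_j=\max\{t_j,\varepsilon\}$, where $t_{2i}=2^{-i}$ and $t_{2i+1}=\rho2^{-i}$. The sequence $t_j$ is decreasing because $\frac12\le\rho\le1$. Also, $t_k=1/N$ for even $k$ and $t_k=(1+\varepsilon)/N$ for odd $k$.

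If $t_k\le\varepsilon$, then $e\ge2\varepsilon-\varepsilon=\varepsilon$. So $t_k>\varepsilon$ is necessary, and this is the upper bound on $\varepsilon$ in every entry. Assume it, and put $g=2t_{k+\Delta+1}-t_k$. Then $e=\max\{g,2\varepsilon-t_k\}$, and the second term is less than $\varepsilon$. Hence $|e|<\varepsilon$ if and only if
\begin{equation}\label{eq:crit}
g<\varepsilon\quad\text{and}\quad\big(g>-\varepsilon\ \text{ or }\ t_k<3\varepsilon\big).
\end{equation}
For $\Delta\ge3$, we have $g\le2t_{k+4}-t_k=-t_k/2$. The other values of $g$ are
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|ccc}
 & \Delta=0 & \Delta=1 & \Delta=2\\ \hline
k\text{ even} & \varepsilon/N & 0 & -(1-\varepsilon)t_k/2\\
k\text{ odd} & (1-\varepsilon)/N & 0 & -\varepsilon/N
\end{array}
\]
We now read off the lower bounds on $\varepsilon$.

\textit{i) The entries $0$ and $\pm\varepsilon/N$.} The latter occur only with $k>0$, when $N\ge2$. So $|g|\le\varepsilon/2$, and \eqref{eq:crit} is equivalent to $\varepsilon>0$.

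\textit{ii) The entry $(1-\varepsilon)/N$.} Since $g\ge0$, \eqref{eq:crit} is equivalent to $g<\varepsilon$, that is, to $\varepsilon>1/(N+1)$.

\textit{iii) The entry $-(1-\varepsilon)t_k/2$, and all $\Delta\ge3$.} If $t_k<3\varepsilon$, then $g\le0<\varepsilon$ and \eqref{eq:crit} holds. If $t_k\ge3\varepsilon$, then $\varepsilon\le1/3$, so $g\le-t_k/3\le-\varepsilon$ and \eqref{eq:crit} fails. Finally, $t_k<3\varepsilon$ means $\varepsilon>1/(3N)$ for even $k$ and $\varepsilon>1/(3N-1)$ for odd $k$.
\end{proof}

\section{Utility Design}\label{sec:design}

For Question 3, the planner maximizes $U=W+\gamma\pi_S$ at every positive level of the hierarchy, where $\gamma\in\mathbb R$ is the \emph{cooperation level}. Firm $S$'s objective and the level-0 outputs are unchanged. Both suppliers have level $k$, and $\gamma$ is chosen to maximize the realized welfare $W$. The benchmark in $PoR$ remains the equilibrium of Section \ref{sec:NE}. With $r_j$ again denoting twice the level-$j$ output of firm $S$, the task is to minimize $|e|=|2r_{k+1}-r_k|$.

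Since $\partial U/\partial q_B=A(1-(1+\gamma)q_S-q_B)$, the planner's best response is the point of $[0,\beta]$ nearest to $1-(1+\gamma)q_S$. Put
\[
\lambda=\frac{1+\gamma}{2},\qquad [x]=\min\{\max\{x,\varepsilon\},1\}.
\]
The recursion \eqref{eq:rec} becomes $r_{j+2}=[\lambda r_j]$, with the same initial values. Every $\lambda<0$ gives the same sequence as $\lambda=0$, so we assume $\lambda\ge0$. Along each parity class, the sequence is then multiplied by $\lambda$ until it reaches $\varepsilon$ (if $\lambda<1$) or $1$ (if $\lambda>1$), where it stays. With $0^0=1$, this gives
\begin{equation}\label{eq:clip}
r_{2i}=[\lambda^i],\qquad r_{2i+1}=[\rho\lambda^i].
\end{equation}

The next lemma will bound $e$ for all $\lambda$ at once.

\begin{lemma}\label{lem:ratio}
If $1\le\theta\le2$ and $y\le\theta\max\{x,\varepsilon\}$, then
\[
2[x]-[y]\ge(2-\theta)\varepsilon\ge0.
\]
The first inequality is an equality if $x=\varepsilon$ and $[y]=\theta\varepsilon$.
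\end{lemma}
\begin{proof}
If $x\ge1$, then $[y]\le1\le\theta[x]$. Otherwise, $[y]\le\max\{y,\varepsilon\}\le\theta\max\{x,\varepsilon\}=\theta[x]$. In both cases, $2[x]-[y]\ge(2-\theta)[x]\ge(2-\theta)\varepsilon$. The last claim follows by substitution.
\end{proof}

\begin{theorem}[{\cite[Theorems 6 and 7]{YW}}]\label{thm:design}
Suppose both suppliers have level $k\ge1$. Then welfare is maximized over $\gamma\in\mathbb R$ at
\[
\gamma^*=
\begin{cases}
2\left(\dfrac{1-\beta}{1-\beta/2}\right)^{2/k}-1, & k\text{ even},\\[10pt]
\max\left\{-\dfrac\beta2,\ 2(1-\beta)^{\frac2{k+1}}-1\right\}, & k\text{ odd}.
\end{cases}
\]
At this cooperation level, $PoR(k,k)\le1$. For $k=0$, every $\gamma$ gives $PoR(0,0)=1$.
\end{theorem}

\begin{proof}
\textit{i) Even $k=2n$.} By \eqref{eq:clip}, $e=2[x]-[y]$ with $x=\rho\lambda^n$ and $y=\lambda^n$. Lemma \ref{lem:ratio} applies for every $\lambda\ge0$ with $\theta=1/\rho$. Equality holds at $\lambda=(\varepsilon/\rho)^{1/n}$, where $x=\varepsilon$ and $y=\varepsilon/\rho\in[\varepsilon,1]$. This $\lambda$ therefore minimizes $|e|$.

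\textit{ii) Odd $k=2n-1$.} Now $e=2[x]-[y]$ with $x=\lambda^n$ and $y=\rho\lambda^{n-1}$. Let $\mu=\varepsilon^{1/n}$. If $\mu\le\rho/2$, take $\lambda=\rho/2$. Then $\varepsilon\le x\le2x=y\le1$, so $e=0$. If $\mu>\rho/2$, put $\theta=\max\{1,\rho/\mu\}<2$. For every $\lambda\ge0$,
\[
y\le\theta\mu\lambda^{n-1}\le\theta\max\{\lambda,\mu\}^n=\theta\max\{x,\varepsilon\},
\]
so Lemma \ref{lem:ratio} applies. Equality holds at $\lambda=\mu$: there $x=\varepsilon$ and $y\le1$, so $[y]=\max\{\rho\varepsilon/\mu,\varepsilon\}=\theta\varepsilon$. Thus $\lambda=\max\{\rho/2,\mu\}$ minimizes $|e|$.

Substituting these values into $\gamma=2\lambda-1$ gives $\gamma^*$. The minimum of $|e|$ is either $0$ or $(2-\theta)\varepsilon$, and hence at most $\varepsilon$. Welfare is therefore at least equilibrium welfare, and $PoR(k,k)\le1$. For $k=0$, we have $e=2\rho-1=\varepsilon$ for every $\gamma$.
\end{proof}

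\begin{remark}
The proof also gives the optimal values. For even $k\ge2$, the minimum of $|e|$ is $\varepsilon^2/\rho$, in agreement with \cite[Appendix D]{YW}. For $k=2n-1$, it is $0$ if $\varepsilon=0$, and otherwise it is
\[
\varepsilon\max\big\{0,\min\{1,\,2-\rho\varepsilon^{-1/n}\}\big\}.
\]
This expression is increasing in $n$. Optimal welfare is thus decreasing along the odd levels, as observed numerically in \cite[Section 9]{YW}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

In the mixed duopoly of Yi and Wei, welfare peaks when the planner is one level ahead for a simple reason. The first round of reasoning moves the two outputs in opposite directions, and decreasing best responses preserve those directions. The planner's output therefore passes monotonically through the maximizer of a concave function. The capacity thresholds and the optimal cooperation level follow from a scalar recursion for residual demand. Since the proof of the main theorem uses no closed form, a natural next step is to identify the nonlinear costs and level-0 rules for which the first round has the same signs.

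\end{document}
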